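# Overnight Realized Volatility Matrices from Closing and Opening Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that, in a large factor market with bounded Sharpe ratios, the realized factor volatility matrix of a single night can be estimated consistently without any overnight trade and without a volatility model. The inputs are the closing prices, the opening prices, and factor loadings estimated before the close. Across assets, gross returns trace out the stochastic exponential of the factors as a function of the loadings, and the curvature of this function is exactly the error of the squared overnight factor return. We establish the minimax rates in three settings. For continuous factors and $p$ weakly correlated assets, the rate is $p^{-1/2}$. With arbitrary jumps, quadratic covariation is estimable up to a subpolynomial loss, whose exponent we determine. Its continuous part has a logarithmic rate, whose exact order we find for each level of jump activity.

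**Keywords:** arbitrage pricing, factor model, high dimensionality, jumps, minimax rate, overnight risk

**JEL classification:** C13, C14, C55, C58, G12

## 1 Introduction

High-frequency data have turned volatility into a measurable quantity. The integrated volatility matrix of a trading session can be estimated by the multi-scale estimator (Zhang, 2011), the realized kernel (Barndorff-Nielsen et al., 2011), pre-averaging (Christensen et al., 2010), or the local method of moments (Bibinger et al., 2014). For many assets, these measures are combined with an approximate factor structure (Fan et al., 2013; Aït-Sahalia and Xiu, 2017; Kong, 2018). They also drive forecasting models of the GARCH-Itô family (Kim and Wang, 2016; Kim and Fan, 2019).

No such measure is available between the close and the next open. Researchers weight the squared overnight return against the daytime measure (Hansen and Lunde, 2005; Ahoniemi and Lanne, 2013), model the two sessions parametrically (Kim et al., 2023; Chen et al., 2026), or use a futures contract that trades at night (He, 2026). Our starting point is the factor overnight GARCH-Itô (FOGI) model of Kim et al. (2022). They find that the night carries about half of the factor volatility, and they represent that half by the outer product of the overnight factor return. The error of this proxy does not vanish, however many assets or daytime trades are observed.

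In this paper, we show that a consistent measure exists in the same large-market asymptotics. We keep the factor structure of Kim et al. (2022). We replace their specification of the drift by the requirement that Sharpe ratios stay bounded as the market grows (Ross, 1976; Chamberlain and Rothschild, 1983). Suppose that the factors are continuous, with overnight increment $F$ and integrated volatility matrix $\Psi$. Apart from idiosyncratic terms, an asset with loading $x$ then has log return $x^\top F-x^\top\Psi x/2$. Hence one cross-section of returns identifies $\Psi$ as well as $F$.

We first prove an inequality that makes this precise. It allows jumps, leverage effects, dependent idiosyncratic risks and estimated loadings. We then solve the resulting estimation problems. Let $\pi(p)$ be the sparsity level of the idiosyncratic volatility matrix, let $\nu$ be the error of the loadings, and put
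$$\epsilon^2=\frac{\pi(p)}p+\nu^2,\qquad K\sim\frac{2\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$
When the loadings fill a convex set that excludes the origin, the minimax rates are as follows. The constant $\rho>1$ depends explicitly on that set.

| Overnight factor process $f$ | Target | Minimax rate |
|---|---|---|
| continuous | integrated volatility matrix | $\epsilon$ |
| arbitrary jumps | quadratic covariation | $\epsilon\rho^{(1+o(1))K}$ |
| $\sum\lvert\Delta f\rvert^\beta$ bounded, $0<\beta<2$ | continuous part of quadratic covariation | $K^{-(2-\beta)(1+1/\beta)}$ |

The convexity term itself is well known. Longstaff (1989) showed that temporal aggregation makes the continuous-time CAPM nonlinear. Cheng and Madhavan (2009) and Avellaneda and Zhang (2010) expressed the return of a leveraged fund through realized variance. Kyle and Todorov (2023) used such constant-beta assets to study risk premia on cumulants. Garcia et al. (2014) used a single cross-section to measure average idiosyncratic variance. To our knowledge, consistent estimation of the realized covariation of latent factors from two price vectors is new, as are the three rates.

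Our proofs borrow least squares extrapolation of analytic functions (Demanet and Townsend, 2019; Batenkov et al., 2019), the multivariate Chebyshev inequality (Rivlin and Shapiro, 1961), and the duality between moment matching and polynomial approximation (Lepski et al., 1999; Wu and Yang, 2019). The lower bounds need additional work, because not every entire function is a stochastic exponential: jump sizes must be real and must occur an integer number of times.

Section 2 describes the model and gives the basic inequality. Section 3 constructs the estimators and states their minimax properties. Section 4 treats the whole-day large volatility matrix, and Section 5 concludes. All proofs are in the Appendix.

## 2 Overnight factor models with bounded Sharpe ratios

We begin with notation. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. For $a,b\in\mathbb R^p$, let $(a,b)_p=p^{-1}a^\top b$ and $\|a\|_p^2=(a,a)_p$. The stochastic exponential is $\mathcal E(\cdot)$, and $T_n$ is the Chebyshev polynomial of degree $n$. The number $r$ of factors is fixed. The constant $C$ does not depend on $p$ and may differ between appearances.

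Time $0$ is the close and time $1$ is the next open. For each $p$, the filtration $(\mathcal F_t)$ satisfies the usual conditions. A *clock* is a predictable, right-continuous, nondecreasing process $A$ with $A_0=0$. We say that $Y$ *runs on* $A$ if
$$Y=Y_0+\int b\,dA+N,\qquad \langle N\rangle=\int c\,dA,$$
where $b$ and $c$ are predictable and $N$ is a locally square-integrable martingale. We then write $\Sigma^Y=c+bb^\top$. The clock may jump, so scheduled announcements are covered.

Let $R_i(t)$ be the discounted efficient price of asset $i$ divided by its closing price. Let $\mathbf U$ be an observed, $\mathcal F_0$-measurable $p\times r$ matrix. Its rows satisfy $|U_i|\le B$ for a constant $B\ge1$.

**Definition 2.1.** Let $\epsilon\ge p^{-1/2}$. The assets form an *$\epsilon$-factor market* if
$$dR_i(t)=R_i(t-)\{U_i^\top df(t)+du_i(t)\},\qquad R_i(0)=1,\qquad i=1,\dots,p,$$
where $f$ and $u$ start at zero, run on a clock $A$, and satisfy
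$$\Sigma^f\preceq \mathbf I_r,\qquad \Sigma^u\preceq p\epsilon^2\mathbf I_p,\qquad \max_i\Sigma^u_{ii}\le1. \tag{2.1}$$

The second bound in (2.1) restricts both the idiosyncratic covariances and the pricing errors. It follows from standard primitives.

**Proposition 2.1.** *Let $f^0$, $u^0$ and $Z$ be locally square-integrable martingales of dimensions $r$, $p$ and $1$ that start at zero and run on $A$. Suppose that*
$$\Sigma^{f^0}\preceq\mathbf I_r,\qquad \Sigma^{u^0}\preceq\pi(p)\mathbf I_p,\qquad \max_i\Sigma^{u^0}_{ii}\le1,\qquad \Sigma^Z\le1,$$
*with $\pi(p)\ge1$. Suppose also that $R_i=\mathcal E(L_i)$, where*
$$L=N+\langle N,Z\rangle,\qquad N=\mathbf U^0f^0+u^0, \tag{2.2}$$
*and the true loading matrix $\mathbf U^0$ is $\mathcal F_0$-measurable with rows bounded by $B$. If $\|\mathbf U-\mathbf U^0\|_F\le\zeta p^{1/2}\nu$ for an $\mathcal F_0$-measurable $\zeta\ge1$, then Definition 2.1 holds with $\epsilon^2=\pi(p)/p+\nu^2$ and clock $20B^2\zeta^2A$.*

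Equation (2.2) is the pricing relation for the discount factor $\mathcal E(-Z)$, whose volatility bounds every Sharpe ratio (Hansen and Jagannathan, 1991). Up to a constant, the bound on $\Sigma^{u^0}$ follows from the usual sparsity condition imposed on the spot idiosyncratic volatility matrix. The factor volatility may follow the FOGI dynamics or any other dynamics.

**Remark 2.1.** The restriction on the drift is essential. Kim et al. (2022) place the drift of the *log* prices in the column space of $\mathbf U$. Consider this specification with independent Brownian motions $f$ and $u$, whose covariance matrices are $\Psi\succ0$ and $\sigma_u^2\mathbf I_p$. The overnight log returns are $\mathbf U\{\mu+f(1)\}+u(1)$. They depend on $\Psi$ only through one $N(0,\Psi)$ vector, so no estimator is consistent.

That market, however, has unbounded Sharpe ratios in general. The drift of the $i$th arithmetic return is $U_i^\top\mu+U_i^\top\Psi U_i/2+\sigma_u^2/2$. Let $\alpha$ be the residual from regressing this vector on $\mathbf U$ and a constant. The zero-cost portfolio $\alpha$ has Sharpe ratio $p^{1/2}\|\alpha\|_p/\sigma_u$, which diverges for dispersed loadings.

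Write $F=f(1)$. Our targets are the quadratic covariation and its continuous part,
$$\Psi=[f]_1=\Psi^c+\sum_{t\le1}\Delta f(t)\Delta f(t)^\top,\qquad \Psi^c=[f]^c_1 .$$
Both are encoded in the random entire function
$$G(x)=\mathcal E(x^\top f)_1=e^{x^\top F-x^\top\Psi^cx/2}\prod_{t\le1}\{1+x^\top\Delta f(t)\}e^{-x^\top\Delta f(t)}. \tag{2.3}$$
In particular,
$$G(0)=1,\qquad\nabla G(0)=F,\qquad\nabla^2G(0)=FF^\top-\Psi. \tag{2.4}$$
Thus the curvature of $G$ at the origin is the error of the proxy $FF^\top$.

We identify a function $q$ on $\mathbb R^r$ with the vector $(q(U_i))_{i\le p}$, and we write $R=(R_i(1))_{i\le p}$.

**Theorem 2.1.** *In an $\epsilon$-factor market, every $\mathcal F_0$-measurable $w\in\mathbb R^p$ with $\|w\|_p\le1$ satisfies*
$$\mathrm E\left[e^{-15B^2A_1}\,(w,R-G)_p^2\right]\le\epsilon^2 .$$

Theorem 2.1 says that diversified buy-and-hold portfolios measure linear functionals of $G$ with error $\epsilon$. No independence is required, either among the $u_i$ or between $u$ and $f$. Because the theorem uses gross returns, the unknown idiosyncratic variances and jumps need no correction.

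## 3 Estimation procedure

### 3.1 A model set-up

We observe $\mathbf U$ and $R$. Let $p\to\infty$ and $\epsilon=\epsilon_p\to0$. In this section $\mathbf U$ is deterministic. Fix $M>0$ and consider three classes:

- $\mathcal P$ contains all $\epsilon$-factor markets with loadings $\mathbf U$ and $\mathrm EA_1\le M$.
- $\mathcal P^c\subset\mathcal P$ requires $f$ to be continuous, while $u$ may jump.
- $\mathcal P_\beta\subset\mathcal P$ requires $\sum_{t\le1}|\Delta f(t)|^\beta\le M$ almost surely.

We call $\psi_p$ a *lower rate* for a target $\Theta$ on a class if, for some $c>0$,
$$\liminf_{p\to\infty}\ \inf_{\widehat\Theta}\ \sup\ \Pr\big(\|\widehat\Theta-\Theta\|_F\ge c\psi_p\big)>0,$$
where the supremum is over the class. An estimator is set to zero wherever its definition fails.

### 3.2 Continuous factors

Let $\mathcal Q$ be the space of polynomials $q(x)=b^\top x-x^\top\mathbf Hx/2$ with $\mathbf H$ symmetric. For continuous $f$, we have $\log G\in\mathcal Q$. We fit it by Poisson pseudo-maximum likelihood (Gourieroux et al., 1984):
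$$\widehat q=\arg\min_{q\in\mathcal Q}\mathcal L(q),\qquad\mathcal L(q)=\frac1p\sum_{i=1}^p\big\{e^{q(U_i)}-R_i(1)q(U_i)\big\}.$$
The estimator $\widehat\Psi$ is the matrix $\mathbf H$ of $\widehat q$. Its accuracy depends on
$$s_p=\inf\{\|q\|_p:\ q\in\mathcal Q,\ \|\mathbf H\|_F=1\}.$$
This number measures how far the loadings are from lying on a quadric through the origin.

**Theorem 3.1.** *Suppose that $p^{-1}\mathbf U^\top\mathbf U\succeq c_0\mathbf I_r$ for a constant $c_0>0$.*

*(a) If $\epsilon/s_p\to0$, then $\|\widehat\Psi-\Psi\|_F=O_P(\epsilon/s_p)$ uniformly on $\mathcal P^c$.*

*(b) The sequence $\min\{\epsilon/s_p,1\}$ is a lower rate for $\Psi$ on $\mathcal P^c$.*

**Remark 3.1.** A uniformly consistent estimator therefore exists if and only if $\epsilon=o(s_p)$. For dispersed loadings and $\epsilon=p^{-1/2}$, the rate is $p^{-1/2}$, as for realized volatility computed from $p$ noise-free returns. For a sector membership matrix, $s_p=0$ and there is no such estimator.

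### 3.3 Factors with jumps

With jumps, $G$ has infinitely many parameters, and we need the loadings to fill a region.

**Assumption 3.1.** There are a constant $c_1>0$ and a fixed compact convex set $\mathcal U\subset\{x:|x|\le B\}$ with nonempty interior such that, for $h=\{\log(1/\epsilon)\}^{-2}$,
$$\#\{i:\ U_i\in\mathcal U,\ |U_i-x|\le h\}\ge c_1ph^r\qquad\text{for all }x\in\mathcal U.$$

**Remark 3.2.** Assumption 3.1 holds with probability tending to one for i.i.d. loadings with a density bounded below on $\mathcal U$. It continues to hold after an estimation error of root mean square size $O_P(\epsilon)$. Indeed, each set in the assumption contains a ball of radius $ch$, and only a fraction $O_P(\epsilon^2/h^2)=o_P(h^r)$ of the rows move farther than $ch/2$. The assumption also puts a fixed fraction of the rows in every fixed ball inside $\mathcal U$, so $s_p$ is bounded away from zero.

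Define
$$\theta=\min\{s\ge0:\ s\mathcal U\cap\mathcal U\ne\emptyset\},\qquad\rho=\frac{1+\sqrt\theta}{1-\sqrt\theta}.$$
We have $\theta<1$, and $\rho=1$ exactly when $0\in\mathcal U$.

Let $K\ge4$ be the smallest integer such that
$$K\big(\log K-\sqrt{\log K}\big)\ge2\log(1/\epsilon). \tag{3.1}$$
Then $K\sim2\log(1/\epsilon)/\log\log(1/\epsilon)$. Let $\widehat G$ minimize $\|R-P\|_p$ over polynomials $P$ of total degree at most $K$. Following (2.4), set
$$\widetilde\Psi=-\nabla^2\log\widehat G(0).$$

**Theorem 3.2.** *Suppose that Assumption 3.1 holds.*

*(a) $\|\widetilde\Psi-\Psi\|_F=O_P(\epsilon K^C\rho^K)$ uniformly on $\mathcal P$.*

*(b) The sequence $\epsilon K^2$ is a lower rate for $\Psi$ on $\mathcal P$. If $0\notin\mathcal U$ and every $U_i$ lies in $\mathcal U$, there is also a lower rate of the form $\epsilon\rho^{(1+o(1))K}$.*

**Remark 3.3.** Jumps of arbitrary activity cost only a factor $\epsilon^{-o(1)}$, but they always cost something. For one factor with loadings filling $[1/2,2]$ and $\epsilon=p^{-1/2}$, the minimax rate is
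$$p^{-1/2}\,3^{(1+o(1))\log p/\log\log p}.$$
Multiplying $R$ by a positive constant does not change $\widetilde\Psi$, so the overnight interest rate need not be known.

### 3.4 The continuous part

Empirical work often removes jumps, as Kim et al. (2022) do for the daytime session. We now do the same for the night.

Fix a unit vector $v$. For $c\ge0$ and a list $J=(J_l)$ of real numbers, define
$$\eta_0(c,J)=c+\sum_lJ_l^2,\qquad\eta_k(c,J)=\sum_lJ_l^{k+2}\quad(k\ge1).$$
Let $\eta_k$ denote the values at $c=v^\top\Psi^cv$ and $J=(v^\top\Delta f(t))_{t\le 1}$. By (2.3), for small $z$,
$$\log G(zv)=z\,v^\top F-\sum_{k\ge0}\frac{(-z)^{k+2}}{k+2}\,\eta_k. \tag{3.2}$$
Define $\widehat\eta_k$ from the Taylor coefficients of $\log\widehat G(zv)$ in the same way.

Enumerate the pairs $(c,J)$ in which $c\ge0$ is rational and $J$ is a finite list of rationals with $\sum_l|J_l|^\beta\le M$. Let $(\widehat c,\widehat J)$ be the first pair such that
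$$\max_{0\le k\le K}|\eta_k(\widehat c,\widehat J)-\widehat\eta_k|\le\epsilon^{1/3}. \tag{3.3}$$
We estimate $v^\top\Psi^cv$ by $\widehat c$. Polarization over $r(r+1)/2$ fixed directions gives $\widehat\Psi^c$.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $0<\beta<2$. Then*
$$\|\widehat\Psi^c-\Psi^c\|_F=O_P\big(K^{-(2-\beta)(1+1/\beta)}\big)$$
*uniformly on $\mathcal P_\beta$, and $K^{-(2-\beta)(1+1/\beta)}$ is a lower rate for $\Psi^c$ on $\mathcal P_\beta$.*

**Remark 3.4.** For $\beta=1$ and $\epsilon=p^{-1/2}$, the minimax rate is $(\log\log p/\log p)^2$. With $m$ high-frequency returns, the corresponding rate is $m^{-1/2}$ for $\beta\le1$ and $(m\log m)^{-(2-\beta)/2}$ for $\beta>1$ (Jacod and Reiss, 2014). Overnight, measuring total variation is thus far easier than splitting it into its two parts.

**Remark 3.5.** We can say exactly what two price vectors reveal about the factor path. By Lemma A.3 below, $\widehat G$ is consistent for $G$ on compact subsets of $\mathbb C^r$. The zeros of $G$ are the hyperplanes $\{x:1+x^\top\Delta f(t)=0\}$, counted with multiplicity. Hence knowing $G$ is equivalent to knowing $F$, $\Psi^c$ and the unordered list of jumps.

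Nothing more is revealed in general. If $u$ is a Brownian motion independent of $f$, then $R_i(1)=G(U_i)\mathcal E(u_i)_1$, so the data and the factor path are conditionally independent given $G$.

## 4 Whole-day large volatility matrix estimation

Let $\Gamma^H$ and $\Gamma^L$ be the $p\times p$ integrated volatility matrices of the log prices over a trading session and the following night. Let $\widehat\Gamma^H$ be a realized volatility matrix based on $m$ intraday observations. We take $\mathbf U=\widehat{\mathbf U}$, a loading estimator computed from data up to the close. The whole-day estimator is
$$\widehat\Gamma=\widehat\Gamma^H+\widehat{\mathbf U}\widehat\Psi\widehat{\mathbf U}^\top .$$

**Assumption 4.1.**

(a) $p^{-1}\|\widehat\Gamma^H-\Gamma^H\|_F=O_P(m^{-1/4})$.

(b) The conditions of Proposition 2.1 hold with continuous $f^0$ and $u^0$, $\zeta=O_P(1)$, $A_1=O_P(1)$, and $\nu+\pi(p)/p\to0$.

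(c) With probability tending to one, $s_p$ and the smallest eigenvalue of $p^{-1}\widehat{\mathbf U}^\top\widehat{\mathbf U}$ exceed a positive constant.

**Theorem 4.1.** *Under Assumption 4.1,*
$$p^{-1}\|\widehat\Gamma-(\Gamma^H+\Gamma^L)\|_F=O_P\big(m^{-1/4}+\nu+\{\pi(p)/p\}^{1/2}\big).$$

**Remark 4.1.** Part (a) and the bound on the loading error correspond to Assumption 3.1(b) and (d) of Kim et al. (2022). All three terms in Theorem 4.1 already appear in their rate for the FOGI parameters. Here the same terms give the realized matrix of an individual day, with no parametric model and no stationarity.

**Remark 4.2.** The results are asymptotic in $p$, and the constants matter. Take one continuous factor and independent Brownian motions $u_i$ with known variance $\sigma_u^2$. The log returns follow a Gaussian linear regression, in which the least squares estimator of $\Psi$ has standard deviation $\sigma_u/(s_pp^{1/2})$.

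For loadings uniform on $[1/2,2]$, we have $s_p\approx0.24$. With $\sigma_u=1\%$ and $p=3000$, the standard deviation is about $7.6\times10^{-4}$. This is about fifteen times the variance of a night with market volatility $0.7\%$. A present-day stock universe is therefore too small to measure one ordinary night accurately.

## 5 Conclusion

Whether overnight factor volatility can be measured in a large market depends on the drift of the latent prices. Under the log-linear drift of Remark 2.1, no estimator is consistent. If Sharpe ratios are bounded and dispersed daytime loadings remain valid at night, closing and opening prices determine the continuous volatility matrix and every factor jump. We obtained the minimax rates for quadratic covariation, with and without jumps, and for its continuous part. The paper is theoretical and reports no numerical study. In view of Remark 4.2, applications would need to pool nights or to use longer unobserved intervals.

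## Appendix A: Proofs

To obtain uniformity, we prove the upper bounds along an arbitrary sequence of markets in the class. The condition $\mathrm EA_1\le M$ is used there only through $A_1=O_P(1)$. The arguments also apply to an $\mathcal F_0$-measurable $\mathbf U$ that satisfies the design conditions with probability tending to one. Standard facts of stochastic calculus are taken from Jacod and Shiryaev (2003).

### A.1 Proofs of Proposition 2.1 and Theorem 2.1

For processes running on $A$ and a locally bounded predictable matrix process $H$,
$$\Sigma^{\int H\,dY}=H\Sigma^YH^\top,\qquad\Sigma^{Y+Y'}\preceq2\Sigma^Y+2\Sigma^{Y'}. \tag{A.1}$$

**Proof of Proposition 2.1.** For $Y\in\{f^0,u^0\}$, put $\bar Y=Y+\langle Y,Z\rangle$. The Kunita–Watanabe inequality and $\Sigma^Z\le1$ give $\Sigma^{\bar Y}\preceq2\Sigma^Y$. We have $L=\mathbf Uf+u$ with $f=\bar f^0$ and $u=\bar u^0+(\mathbf U^0-\mathbf U)f$. By (A.1),
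$$\Sigma^f\preceq2\mathbf I_r,\qquad\Sigma^u\preceq4\{\pi(p)+\zeta^2p\nu^2\}\mathbf I_p,\qquad\Sigma^u_{ii}\le4+16B^2.$$
Multiplying the clock by $a\ge1$ replaces $c+bb^\top$ by $c/a+bb^\top/a^2$. Taking $a=20B^2\zeta^2$ gives (2.1). ∎

**Proof of Theorem 2.1.** Let $D_i(t)=R_i(t)-\mathcal E(U_i^\top f)_t$. Then
$$dD_i=D_{i-}U_i^\top df+R_{i-}\,du_i .$$
The equation for $(w,D)_p$ involves the weights $w_iU_i$, whose equation involves $w_iU_i^{\otimes2}$, and so on. We control all these orders with one quadratic form. Define
$$Q_{ij}=\frac{p^{-2}w_iw_j}{1-U_i^\top U_j/(2B^2)},\qquad\text{so that}\qquad x^\top\mathbf Qx=\sum_{k\ge0}(2B^2)^{-k}\Big|\frac1p\sum_iw_ix_iU_i^{\otimes k}\Big|^2 .$$
The matrix $\mathbf Q$ is positive semidefinite, and
$$(w,x)_p^2\le x^\top\mathbf Qx,\qquad\|\mathbf Q^{1/2}\mathrm{diag}(x)\mathbf U\|_F^2\le2B^2x^\top\mathbf Qx,\qquad Q_{ii}\le2w_i^2/p^2 .$$
The middle inequality follows by shifting $k$ to $k+1$ in the series.

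Put $Y=\mathbf Q^{1/2}D$ and $Y'(t)=(\epsilon p^{-1/2}w_iR_i(t))_{i\le p}$. By (2.1) and (A.1),
$$\mathrm{tr}\,\Sigma^Y\le4B^2|Y_-|^2+4|Y'_-|^2,\qquad\mathrm{tr}\,\Sigma^{Y'}\le(2B^2+2)|Y'_-|^2 .$$
So the stacked process $V=(Y,Y')$ satisfies $\mathrm{tr}\,\Sigma^V\le9B^2|V_-|^2$ and $|V_0|^2\le\epsilon^2$.

Let $b$ and $c$ be the coefficients of $V$. The bracket of a local martingale with a predictable process of finite variation is a local martingale. Hence the predictable finite-variation part of $|V|^2$ has differential
$$\big(2V_-^\top b+\mathrm{tr}\,c+|b|^2\Delta A\big)\,dA\le|V_-|^2\,d\widetilde A,\qquad\text{where }\ d\widetilde A=(15B^2+9B^2\Delta A)\,dA .$$
The process $\Lambda=1/\mathcal E(\widetilde A)$ is predictable and satisfies $d\Lambda=-\Lambda\,d\widetilde A$. Since
$$d(\Lambda|V|^2)=\Lambda\,d|V|^2+|V_-|^2\,d\Lambda,$$
the process $\Lambda|V|^2$ is a nonnegative local supermartingale. Therefore $\mathrm E[\Lambda_1|V_1|^2]\le\epsilon^2$.

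Finally, $1+15B^2x+9B^2x^2\le e^{15B^2x}$ for $x\ge0$, so $\Lambda_1\ge e^{-15B^2A_1}$. Also $(w,R-G)_p^2\le|V_1|^2$. ∎

We record two consequences. Let $\Pi$ be the orthogonal projection onto an $\mathcal F_0$-measurable subspace of $\mathbb R^p$ of dimension at most $d$. Summing Theorem 2.1 over an orthonormal basis gives
$$\|\Pi(R-G)\|_p=O_P(d^{1/2}\epsilon). \tag{A.2}$$
Next, the drift of $f$ has total variation at most $A_1$, and its martingale part $N$ has $\mathrm{tr}\langle N\rangle_1\le rA_1$. Lenglart's inequality gives
$$|F|+\mathrm{tr}\,\Psi=O_P(1). \tag{A.3}$$

### A.2 Two lemmas for the lower bounds

Put $\sigma^2=M/3$. Each lower bound uses two markets with nonrandom targets. If the two laws of $R$ are within total variation distance $1/2$, then in one of the markets any estimator errs by at least half the distance between the targets, with probability at least $1/4$.

**Lemma A.1.** *For every $d\in\mathbb R^p$, there is a Brownian motion $u$ whose covariance matrix is block diagonal, with diagonal entries $\sigma^2$ and blocks of size at most $p\epsilon^2$, such that*
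$$\mathrm{TV}\{u(1)+d,\ u(1)\}\le C\big(\max_i|d_i|+\|d\|_p/\epsilon\big).$$

**Proof.** Sort the $|d_i|$ in decreasing order. Cut the list into blocks of size $n_0=\lfloor p\epsilon^2\rfloor\ge p\epsilon^2/2$, the last possibly shorter. Let $\bar d_k$ be the largest $|d_i|$ in block $k$. Since $\bar d_{k+1}^2$ is at most the average of $d_i^2$ over block $k$,
$$\sum_k\bar d_k^2\le\max_id_i^2+2\|d\|_p^2/\epsilon^2 .$$
For $i$ in block $k$, set $u_i=\sigma\{W_i+(d_i/\bar d_k)W_k'\}/\sqrt2$, with independent standard Brownian motions and $0/0=1$. Adding $d$ to $u(1)$ amounts to adding $\sqrt2\,\bar d_k/\sigma$ to each $W'_k(1)$. The bound $\mathrm{TV}\{N(a,\mathbf I),N(0,\mathbf I)\}\le|a|/2$ completes the proof. ∎

This covariance matrix has spectral norm at most $\sigma^2p\epsilon^2$ and at most $p\epsilon^2$ nonzero entries per row. Our lower bounds therefore hold under exact sparsity with $\pi(p)=p\epsilon^2$. For $\epsilon=p^{-1/2}$, the $u_i$ are independent.

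For $c\ge 0$ and a finite list $J$, write
$$\ell_{c,J}(y)=-cy^2/2+\sum_l\{\log(1+yJ_l)-yJ_l\}.$$

**Lemma A.2.** *Fix a unit vector $v$ and put $y_i=v^\top U_i$. For $j=0,1$, let $c_j\in[\sigma^2,2\sigma^2]$, and let $J^j$ be finite lists, padded with zeros to a common length, with $\sum_l(J^j_l)^2\le\sigma^2$. Suppose that, as $p\to\infty$,*
$$\max_{j,l}|J^j_l|\to0,\qquad c_1-c_0\to0,\qquad\sum_l(J^1_l-J^0_l)^2\to0,$$
*and that $\max_i|\ell_{c_1,J^1}(y_i)-\ell_{c_0,J^0}(y_i)|\le\kappa\epsilon$. Then there are two markets in $\mathcal P$, with $\Psi^c=c_jvv^\top$ and factor jumps $(J^j_lv)_l$, whose laws of $R$ are within total variation distance $C\kappa+o(1)$.*

**Proof.** Take independent uniform times $\tau_l$ on $(0,1)$, and put
$$\xi_l(t)=\mathbf 1\{\tau_l\le t\}+\log(1-t\wedge\tau_l).$$
Each $\xi_l$ is a martingale with exactly one jump, of size one, and $\mathrm E\xi_l(1)^2=1$. In market $j$, let
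$$f=v\Big(c_j^{1/2}W+\sum_lJ^j_l\xi_l\Big),$$
where $W$ is an independent standard Brownian motion. In both markets, let $u$ be an independent Brownian motion given by Lemma A.1 for $d_i=\ell_{c_1,J^1}(y_i)-\ell_{c_0,J^0}(y_i)$.

The clock $A=\langle v^\top f\rangle$ satisfies $dA\ge\sigma^2dt$ and $\mathrm EA_1\le3\sigma^2=M$. Hence (2.1) holds and both markets belong to $\mathcal P$. In market $j$,
$$\log R_i(1)=y_i\,v^\top F+\{u_i(1)+jd_i\}+\ell_{c_0,J^0}(y_i)-\sigma^2/2 .$$
Given the $\tau_l$, the variable $v^\top F$ is Gaussian with variance $c_j$. The difference of its two conditional means has second moment $\sum_l(J^1_l-J^0_l)^2\to0$. So the two laws of $v^\top F$ are within distance $o(1)$. The term in braces is independent of $F$ and contributes at most $C\kappa$ by Lemma A.1. ∎

### A.3 Proof of Theorem 3.1

For $q\in\mathcal Q$, we have $\sqrt{c_0}\,|b|\le\|q\|_p+B^2\|\mathbf H\|_F/2$. Also $s_p\le B^2/2$.

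*Consider (a).* By definition, $\|\mathbf H\|_F\le\|q\|_p/s_p$. Together with the two bounds above, this gives
$$\max_i|q(U_i)|\le C\|q\|_p/s_p. \tag{A.4}$$
Let $q_0=\log G$, $g=\min_iG(U_i)$ and $\Xi=\|\Pi(R-G)\|_p$, where $\Pi$ projects onto $\mathcal Q$. By (A.2) and (A.3), $\Xi=O_P(\epsilon)$ and $1/g=O_P(1)$.

We have $e^x-1-x\ge x^2/3$ for $|x|\le1$. So whenever $\max_i|q(U_i)|\le1$,
$$\mathcal L(q_0+q)-\mathcal L(q_0)=(G,e^q-1-q)_p-(R-G,q)_p\ge g\|q\|_p^2/3-\Xi\|q\|_p .$$
By (A.4), with probability tending to one this bound applies on the whole sphere $\|q\|_p=4\Xi/g+\epsilon$. Its right side is positive there. Since $\mathcal L$ is strictly convex, its minimizer exists and lies inside that sphere around $q_0$. Hence
$$\|\widehat\Psi-\Psi\|_F\le\|\widehat q-q_0\|_p/s_p=O_P(\epsilon/s_p).$$

*Consider (b).* The bound on $|b|$ shows that $s_p$ is attained by some $q_*(x)=b^\top x-x^\top\mathbf Hx/2$, with $|b|\le C$ and $\max_i|q_*(U_i)|\le C$. Put $a=\kappa\min\{\epsilon/s_p,1\}$ for a small constant $\kappa>0$.

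In market $j\in\{0,1\}$, let $f$ be a Brownian motion with covariance matrix $\Psi_j=\sigma^2\mathbf I_r+ja\mathbf H$. Let $u$ be an independent Brownian motion given by Lemma A.1 for $d_i=aq_*(U_i)$. Both markets belong to $\mathcal P^c$, with clock $2\sigma^2t$, and
$$\log R_i(1)=U_i^\top(F-jab)+\{u_i(1)+jd_i\}-\sigma^2(|U_i|^2+1)/2 .$$
The laws $N(0,\Psi_0)$ and $N(-ab,\Psi_1)$ of $F-jab$ are within distance $Ca$. The term in braces contributes at most $C(a+as_p/\epsilon)$. The total is at most $C\kappa\le1/2$, while $\|\Psi_1-\Psi_0\|_F=a$. ∎

### A.4 Proof of Theorem 3.2

Write $\|P\|_{\mathcal U}=\sup_{\mathcal U}|P|$. We use the following classical inequalities for real polynomials of degree at most $n$.

- If $P$ is univariate and $|P|\le1$ on $[-1,1]$, then $|P(y)|\le T_n(|y|)$ for real $|y|\ge1$ (Chebyshev).
- For the same $P$, we have $|P(z)|\le(2|z|+1)^n$ on $\mathbb C$ and $|P'(y)|\le n(1-y^2)^{-1/2}$ on $(-1,1)$ (Bernstein).
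- On a convex body, $\sup_{\mathcal U}|\nabla P|\le Cn^2\|P\|_{\mathcal U}$, where $C$ depends only on $\mathcal U$ (Wilhelmsen, 1974).

Note also that
$$T_n\Big(\frac{1+\theta}{1-\theta}\Big)=\frac{\rho^n+\rho^{-n}}2. \tag{A.5}$$

**Lemma A.3.** *Under Assumption 3.1, the value of $\widehat G-G$ at the origin and its first and second partial derivatives there are $O_P(\epsilon K^C\rho^K)$. Moreover, for each fixed $a$,*
$$\sup_{x\in\mathbb C^r,\ |x|\le a}|\widehat G(x)-G(x)|=o_P(\epsilon^{1/2}).$$

**Proof.** For complex $z$, we have $|1+z|^2\le\exp(2\,\mathrm{Re}\,z+|z|^2)$. Thus (2.3) gives
$$|G(x)|\le\exp\big(|x||F|+|x|^2\,\mathrm{tr}\,\Psi/2\big),\qquad x\in\mathbb C^r .$$
Let $G_K$ be the Taylor polynomial of $G$ of degree $K$ at the origin. Apply Cauchy's estimate to $z\mapsto G(zx)$ on $|z|=\sqrt K$. By (A.3) and (3.1), for each fixed $a$,
$$\sup_{|x|\le a}|G(x)-G_K(x)|\le e^{K\,O_P(1)}K^{-K/2}\le\epsilon\, e^{K\{O_P(1)-\sqrt{\log K}/2\}}=o_P(\epsilon). \tag{A.6}$$

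Now let $P$ have degree at most $K$, and let $|P|$ attain its maximum over $\mathcal U$ at $x$. Since $K^2h\to0$, Wilhelmsen's inequality gives $|P|\ge\|P\|_{\mathcal U}/2$ at the points of $\mathcal U$ within distance $h$ of $x$. Since $h\ge K^{-4}$ for large $p$, Assumption 3.1 yields
$$\|P\|_{\mathcal U}\le CK^{2r}\|P\|_p .$$
In particular, $\widehat G$ is unique.

Let $\Pi$ project onto these polynomials, a space of dimension at most $(K+1)^r$. Then $\widehat G-G_K=\Pi(R-G)+\Pi(G-G_K)$. By (A.2) and (A.6),
$$\|\widehat G-G_K\|_{\mathcal U}=O_P(\epsilon K^C). \tag{A.7}$$
By Wilhelmsen's inequality, the first and second partial derivatives obey the same bound with a larger $C$.

By convexity, $\mathcal U$ contains a segment $\{sx:\theta\le s\le1\}$. Chebyshev's inequality along this line and (A.5) give $|P(0)|\le\rho^K\|P\|_{\mathcal U}$. Applying this to $\widehat G-G_K$ and its derivatives proves the first claim.

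For the second claim, apply Bernstein's growth bound one coordinate at a time, starting from a cube inside $\mathcal U$. This gives $\sup_{|x|\le a}|P(x)|\le C^K\|P\|_{\mathcal U}$. Since $C^K=\epsilon^{-o(1)}$, the claim follows from (A.6) and (A.7). ∎

**Proof of Theorem 3.2.** *Consider (a).* We have
$$\widetilde\Psi=\frac{\nabla\widehat G(0)\nabla\widehat G(0)^\top}{\widehat G(0)^2}-\frac{\nabla^2\widehat G(0)}{\widehat G(0)},$$
and $\epsilon K^C\rho^K\to0$. The claim follows from Lemma A.3, (2.4) and (A.3).

*Consider (b).* We perturb a polynomial while keeping all its roots real. Put $a_0=\sqrt2/\sigma$. For an integer $k$ chosen below, define
$$P_0(y)=\prod_{l=1}^k(1-y^2/z_l^2),\qquad z_l=a_0\sqrt k\,(1+l/k).$$
The points $t_j=a_0\sqrt k\{1+(j+1/2)/k\}$, $j=0,\dots,k$, interlace the positive roots. At these points,
$$|P_0(\pm t_j)|\ge\prod_{l=1}^k\frac{|l-j-1/2|}{2k}\ge\frac{j!\,(k-j)!}{(4k)^k}\ge(8e)^{-k}. \tag{A.8}$$
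For large $k$, we also have $P_0\ge\exp(-2B^2/a_0^2)$ on $[-B,B]$.

We use one of two perturbations $q$.

1. Let $v$ be any unit vector, and let $q(y)=T_n(y/B)^2$, where $n\in\{k-1,k\}$ is odd. Then $q''(0)=2n^2/B^2$.

2. Suppose that $0\notin\mathcal U$ and every $U_i$ lies in $\mathcal U$. By the minimality of $\theta$, the set $\theta\mathcal U$ misses the interior of $\mathcal U$. A separating hyperplane gives a unit vector $v$ with $\theta b\le\min_{\mathcal U}v^\top x$, where $b=\max_{\mathcal U}v^\top x$. It follows that $b>0$ and $v^\top U_i\in[\theta b,b]$. Let
$$q(y)=\frac{y^2}{b^2}\,T_{2k-2}\Big(\frac{2y/b-1-\theta}{1-\theta}\Big).$$
By (A.5), $q''(0)\ge\rho^{2k-2}/b^2$.

In both cases, $\deg q\le2k$, $q(0)=q'(0)=0$ and $|q(v^\top U_i)|\le1$. Since $t_j\le3a_0\sqrt k$, we also have $|q(\pm t_j)|\le(C_1k)^k$ for a constant $C_1$. Let $k$ be the largest integer with $(8eC_1k)^k\le1/\epsilon$. Then $2k\sim K$.

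Set $P_1=P_0+\kappa\epsilon q$, where $\kappa\in(0,1)$ is a small constant. By (A.8), $P_1$ and $P_0$ have the same sign at every $\pm t_j$. Hence $P_1$ has a root in each of the $2k$ intervals $\pm(t_{j-1},t_j)$, and these are all its roots. Since $P_0(0)=P_1(0)=1$, we can write
$$P_j(y)=\prod_{l=1}^{2k}(1+yJ^j_l),\qquad|J^j_l|\le a_0^{-1}k^{-1/2},\qquad|J^1_l-J^0_l|\le a_0^{-1}k^{-3/2}.$$
In particular, $\sum_l(J^j_l)^2\le\sigma^2$ and $\sum_l(J^1_l-J^0_l)^2\to0$. From $P_j'(0)=0$, we get $\sum_lJ^j_l=0$ and $\sum_l(J^j_l)^2=-P_j''(0)$.

Take $c_0=c_1=\sigma^2$. Then $\ell_{c_1,J^1}-\ell_{c_0,J^0}=\log(P_1/P_0)$, which is at most $C\kappa\epsilon$ in absolute value at each $v^\top U_i$. For small $\kappa$ and large $p$, Lemma A.2 gives two markets within total variation distance $1/2$. Their values of $\Psi$ are $\kappa\epsilon q''(0)$ apart. The two choices of $q$ give the two lower rates. ∎

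### A.5 Proof of Theorem 3.3

**Upper bound.** Fix $v$, and let $(c,J)$ be the true pair. Put $z_0=\min\{1,M^{-1/\beta}/2\}$. On the disc $|z|\le z_0$, the function $G(zv)$ has no zeros and $|\log G(zv)|\le|F|+\mathrm{tr}\,\Psi$. By Lemma A.3 and (A.3), with probability tending to one,
$$\sup_{|z|\le z_0}\big|\log\{\widehat G(zv)/G(zv)\}\big|\le\epsilon^{1/2}.$$
We work on this event. For large $p$, Cauchy's estimate and (3.2) give
$$\max_{k\le K}|\widehat\eta_k-\eta_k|\le(K+2)z_0^{-K-2}\epsilon^{1/2}\le\epsilon^{1/3}/2 .$$
Truncating $J$ and rounding toward zero shows that a pair satisfying (3.3) exists. It obeys
$$\max_{k\le K}|\eta_k(\widehat c,\widehat J)-\eta_k(c,J)|\le2\epsilon^{1/3}. \tag{A.9}$$

We test (A.9) against a polynomial that vanishes at all the large jumps. Let $n\sim\kappa K$ be odd, for a small constant $\kappa>0$, and put $\delta=n^{-1/\beta}$. Let $\mathcal B$ be the list of entries of $J$ and $\widehat J$ that exceed $\delta$ in absolute value. It has at most $2M\delta^{-\beta}=2Mn$ members. Define
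$$\varphi(x)=\Big\{\frac{\delta\,T_n(x/\delta)}{nx}\Big\}^2\prod_{y\in\mathcal B}\Big(1-\frac{x^2}{y^2}\Big)=\sum_k\varphi_kx^k .$$
Then $\varphi(0)=1$, and $\deg\varphi\le(2+4M)n\le K$ for small $\kappa$. The absolute values of the coefficients of $T_n$ sum to at most $3^n$. Since $K\log K\sim2\log(1/\epsilon)$, for small $\kappa$ we get
$$\sum_k|\varphi_k|\le(3/\delta)^{2n}(2/\delta^2)^{2Mn}\le e^{Cn\log n}\le\epsilon^{-1/6}.$$

For odd $n$ and $|y|\le1$, we have $|T_n(y)|\le\min\{1,n|y|\}$. Hence, for $|x|\le\delta$,
$$0\le x^2\varphi(x)\le\min\{x^2,(\delta/n)^2\}\le|x|^\beta(\delta/n)^{2-\beta}.$$
Now
$$\sum_k\varphi_k\eta_k(c,J)=c+\sum_lJ_l^2\varphi(J_l),$$
and the last sum lies in $[0,M(\delta/n)^{2-\beta}]$. The same holds for $(\widehat c,\widehat J)$. By (A.9),
$$|\widehat c-c|\le2\epsilon^{1/6}+M(\delta/n)^{2-\beta}\le CK^{-(2-\beta)(1+1/\beta)}.$$
Polarization completes the upper bound.

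**Lower bound.** For a small constant $\kappa\in(0,1/B)$, put
$$n=\lceil\beta K\rceil,\qquad\delta=\kappa n^{-1/\beta},\qquad\gamma=\kappa(\delta/n)^{2-\beta}.$$
We construct two lists of jumps whose difference imitates a Brownian component of variance $\gamma$.

*Step 1: fractional multiplicities.* Let $S=\{x:1/(4n)\le|x|\le1\}$, and let $P$ have degree at most $n$. Bernstein's inequality gives $|P'|\le2n\sup_{[-1,1]}|P|$ on $[-1/2,1/2]$. It follows that
$$|P(0)|\le\sup_{[-1,1]}|P|\le2\sup_S|P| .$$
By the separation theorem, $(1/2,0,\dots,0)$ lies in the convex hull of $\{\pm(1,x,\dots,x^n):x\in S\}$. Apply Carathéodory's theorem and rescale by $\delta$. We obtain at most $n+2$ points $x_l\in\delta S$ and weights $a_l$ with $\sum_l|a_l|\le2$, such that $\sum_la_lP(x_l)=P(0)$ for every such $P$.

Let $\lambda$ be the signed measure with mass $\gamma a_l/x_l^2$ at $x_l$, together with an atom at zero that makes the total mass zero. Then
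$$\int x^2d\lambda=\gamma,\qquad\int x^kd\lambda=0\quad(3\le k\le n+2), \tag{A.10}$$
and $\int|x|^\beta d|\lambda|\le2\gamma(4n/\delta)^{2-\beta}\le32\kappa$.

*Step 2: integer multiplicities.* The step function $H(x)=\lambda((x,\infty))$ vanishes outside $[-\delta,\delta]$. We replace its fractional part $\chi=H-\lfloor H\rfloor$ by an indicator with the same moments of orders $0,\dots,n+1$. This is a classical step in Markov's moment problem (Krein and Nudelman, 1977), and we recall the argument.

The vectors of moments of orders $0,\dots,n+2$ of measurable functions $[-\delta,\delta]\to[0,1]$ form a compact convex set. Among the functions that match $\chi$ up to order $n+1$, choose $\widetilde\chi$ with the largest moment of order $n+2$. Its moment vector is a boundary point. So $\widetilde\chi$ maximizes the integral against some nonzero polynomial $P$ of degree at most $n+2$. Hence $\widetilde\chi=\mathbf 1\{P>0\}$ almost everywhere on $[-\delta,\delta]$. Extended by zero, this indicator has at most $n+4$ jumps.

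Let $\widetilde H=\lfloor H\rfloor+\widetilde\chi$ and $\widetilde\lambda=-d\widetilde H$. The measure $\widetilde\lambda$ has finitely many atoms, all in $[-\delta,\delta]$, with integer masses. Integration by parts gives
$$\int x^kd\widetilde\lambda=k\int x^{k-1}\widetilde H\,dx=k\int x^{k-1}H\,dx=\int x^kd\lambda,\qquad1\le k\le n+2 .$$
So $\widetilde\lambda$ satisfies (A.10).

The function $\lfloor H\rfloor$ jumps only at the atoms of $\lambda$, of which there are at most $n+3$. Each such jump exceeds that of $H$ by at most one in absolute value. Therefore, for small $\kappa$,
$$\int|x|^\beta d|\widetilde\lambda|\le32\kappa+(2n+7)\delta^\beta\le32\kappa+9\kappa^\beta\le M. \tag{A.11}$$

*Step 3: the two markets.* Let $J^0$ and $J^1$ list the atoms of the positive and negative parts of $\widetilde\lambda$, with multiplicity. Take $c_0=\sigma^2$ and $c_1=\sigma^2+\gamma$. By (A.11),
$$\sum_{j,l}(J^j_l)^2\le M\delta^{2-\beta}\to0 .$$
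By (A.10), the Taylor series of $\ell_{c_0,J^0}$ and $\ell_{c_1,J^1}$ agree through order $n+2$. Thus, for $|y|\le B$,
$$|\ell_{c_1,J^1}(y)-\ell_{c_0,J^0}(y)|\le M\sum_{k>n+2}B^k\delta^{k-\beta}\le C(B\delta)^n\le Cn^{-n/\beta}=\epsilon^{2+o(1)}.$$
Lemma A.2 gives two markets whose total variation distance tends to zero. By (A.11), both belong to $\mathcal P_\beta$. Their values of $\Psi^c$ are $\gamma\asymp K^{-(2-\beta)(1+1/\beta)}$ apart. ∎

### A.6 Proof of Theorem 4.1

Proposition 2.1 gives an $\epsilon$-factor market with $\epsilon^2=\pi(p)/p+\nu^2$, continuous $f$ and $u$, and a clock that we again denote by $A$, with $A_1=O_P(1)$. The proof of Theorem 3.1(a) yields $\|\widehat\Psi-\Psi\|_F=O_P(\epsilon)$. By continuity,
$$\Gamma^L=[L]_1=\widehat{\mathbf U}\Psi\widehat{\mathbf U}^\top+\widehat{\mathbf U}[f,u]_1+[u,f]_1\widehat{\mathbf U}^\top+[u]_1 .$$
We have $\|\widehat{\mathbf U}\|_2\le Bp^{1/2}$. By (2.1) and the Kunita–Watanabe inequality,
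$$\|[f,u]_1\|_F\le(rp)^{1/2}\epsilon A_1,\qquad\|[u]_1\|_F^2\le\|[u]_1\|_2\,\mathrm{tr}[u]_1\le p^2\epsilon^2A_1^2 .$$
Hence $p^{-1}\|\widehat{\mathbf U}\widehat\Psi\widehat{\mathbf U}^\top-\Gamma^L\|_F=O_P(\epsilon)$. Assumption 4.1(a) completes the proof. ∎
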